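# Anchored smoothing: composite conditional gradient at the rate of the best smooth approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study learning problems that combine an atomic-norm penalty with a nonsmooth empirical risk, each loss being a maximum of $k$ affine functions. The usual remedy smooths every loss by a fixed amount. Yet the risk as a whole may be close to a much smoother function, such as the population risk, which cannot be computed.

We show that this function need not be known. Suppose that *some* $L$-smooth function lies within $\delta$ of the risk. A conditional gradient algorithm, given only a bound $D$ on the norm of the solution, then has error $O(\delta+LD^2\log k\log n/n)$ after $n$ iterations, for every atomic norm. For Euclidean smoothness, an accelerated version has error $O(\delta+LD^2\log k\log n/n^2)$ after $n$ passes over the data. The approximation error does not accumulate, which is impossible for accelerated black-box methods. A lower bound shows that the factor $\log k$ in the accelerated rate is necessary, up to logarithms of $n$, for methods that average per-example information. For robust matrix completion, statistical accuracy is reached in a number of iterations that depends on that accuracy and not on the size of the matrix.

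**Key-words:** conditional gradient, Frank-Wolfe, smoothing, adaptivity, oracle complexity

## 1 Introduction

Composite conditional gradient algorithms minimize a smooth risk plus an atomic norm using gradients and a linear minimization oracle (LMO) [HJN13, Jag13]. Pierucci, Harchaoui and Malick [PHM14] extended them to nonsmooth losses by applying Nesterov's smoothing [Nes05] to each example. They obtained accuracy $\epsilon$ in $O(1/\epsilon^2)$ iterations. They left two choices to the user: the function that generates the smoothing, and the smoothing parameter $\gamma$. Since the real target is the test risk, they selected $\gamma$ by validation.

Behind these choices lies a more basic question. An average of many losses, with kinks in different places, can be nearly smooth although none of its terms is. Can an algorithm that smooths one example at a time run as fast as if it were handed the best smooth approximation of the whole risk?

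Later work does not provide this. Continuation and restart schemes vary a common parameter and attain the worst-case rate of a prescribed family of surrogates [AH16, PRKH18, TAFC18, YFLC18]. Better surrogates have been designed for given sublinear functions [SG25], for $\ell_p$ losses [XD26], and for quantile regression with a noise density [FGH21]. Universal methods adapt to approximate smoothness [Nes15, DG24], but they are subject to error accumulation. If the smoothness inequality holds up to $\delta$, the bounds for accelerated gradient [DGN14] and conditional gradient [FG16] contain a term of order $n\delta$. For accelerated black-box methods this is unavoidable [DGN14].

We answer the question positively for piecewise-linear losses, up to logarithmic factors (Theorems 5.1 and 5.2). Each kink is smoothed over a width proportional to its distance from an anchor point. Each example also has its own parameter $\gamma_i$, equal to its accumulated linearization error. The main step, Theorem 4.2, shows that these errors behave along any path like those of any smooth approximation, with $\delta$ paid only once. Theorem 6.2 shows that the accelerated result cannot be extended to arbitrary convex losses.

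Several ingredients come from earlier work. Tuning a regularizer by accumulated errors is the principle of AdaHedge [REGK14], and a related rule sets step sizes in [RKW+24]. Regularizers with one weight per coordinate appear in multi-scale online learning [BDHN17], and smoothing is recentred at restarts in [TAFC18]. Bounding a pathwise quantity by a randomly signed sum is the theme of [FRS17]. Our accelerated variant uses conditional gradient sliding [LZ16].

## 2 Nonsmooth risks and their smooth approximations

**Learning with piecewise-linear losses** Let $\mathcal A$ be a compact symmetric set spanning a Euclidean space, and let $\|\cdot\|_{\mathcal A}$ be the gauge of its convex hull. For $\lambda\ge0$ and $K=\{W:\|W\|_{\mathcal A}\le D\}$, consider

$$g^\star=\min_{W\in K}\ g(W):=\lambda\|W\|_{\mathcal A}+R(W),\qquad R=\frac1N\sum_{i=1}^N\ell_i. \tag{1}$$

For nonnegative losses and $\lambda>0$, taking $D=R(0)/\lambda$ gives the unconstrained minimum. The LMO maps $G$ to a minimizer of $\langle G,a\rangle$ over $\mathcal A$.

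Each $\ell_i$ is a maximum of $k\ge2$ affine functions. The absolute, hinge and quantile losses have $k=2$. For the multiclass hinge loss [AFSU07], $k$ is the number of classes. Any convex piecewise-linear loss of a scalar linear prediction reduces to $k=2$, by treating each breakpoint as an example. We write

$$\kappa=\log_2k,\qquad \Lambda_n=\kappa\log_2(2n).$$

The letter $C$ denotes absolute constants, which we have not optimized.

**Admissible pairs** Let $\|\cdot\|$ be a norm with $\|a\|\le1$ on $\mathcal A$. A pair $(\delta,L)$ of nonnegative numbers is *admissible* for $R$ and this norm if there is a continuous function $\Phi$ such that, for all $W$ and $V$,

$$|R(W)-\Phi(W)|\le\delta\Big(1+\frac{\|W\|_{\mathcal A}^2}{\kappa D^2}\Big), \tag{2}$$

$$\Phi(W+V)+\Phi(W-V)-2\Phi(W)\le L\|V\|^2. \tag{3}$$

Every function with $L$-Lipschitz gradient that is uniformly within $\delta$ of $R$ qualifies. This includes all the surrogates of [PHM14], for every generating function and every $\gamma$. However, $\Phi$ need not be convex, computable, or a sum over the examples, and the approximation may deteriorate far from $K$. A pair admissible for any such norm is admissible for $\|\cdot\|_{\mathcal A}$.

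## 3 Motivating example

In robust collaborative filtering, $W$ is a $d\times d$ matrix, $\|\cdot\|_{\mathcal A}$ is the nuclear norm, and

$$R(W)=\frac1N\sum_{i=1}^N|W_{a_ib_i}-X_i|,\qquad X_i\in[-1,1]. \tag{4}$$

The natural radius is $D=\mu d$, since a matrix of rank $\mu^2$ with entries in $[-1,1]$ has nuclear norm at most $\mu d$. We take $\mu\ge2$. Any fixed entrywise smoothing pays the inverse sampling fraction $d^2/N$.

**Proposition 3.1.** *Let $\Phi$ be a sum of functions of single observed entries. If it satisfies (2) and (3) for the nuclear norm with $\delta\le1/6$, then $LD^2\ge\mu^2d^2/(4N)$.*

*Proof.* Let $J$ be the all-ones matrix, so that $\pm2J\in K$. We have $R(2J)+R(-2J)-2R(0)\ge2$. By (2), the same second difference of $\Phi$ is at least $2-6\delta\ge1$. It is a sum of at most $N$ second differences along single entries, each at most $4L$ by (3). □

In contrast, suppose that positions are uniform and that ratings have conditional densities bounded by $\beta$. The population risk then satisfies (3) with $LD^2=2\beta\mu^2$, whatever the sampling fraction. We shall obtain the rate given by this constant from the sample alone.

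## 4 Anchored smoothing of nonsmooth loss functions

**Anchored ball-conjugate** Fix a loss $\ell$ and an anchor $\bar W$. Let $\ell_0$ be an affine piece of $\ell$ that is active at $\bar W$. Subtracting it from the other pieces gives

$$\ell(\bar W+V)=\ell_0(\bar W+V)+\varphi(V),\qquad \varphi(V)=\max\Big\{0,\ \max_{1\le j<k}\big(\langle c_j,V\rangle-r_j\big)\Big\}, \tag{5}$$

where $r_j\ge0$ is the slack of piece $j$ at the anchor. Let $\mathcal B=\{p\in\mathbb R_+^{k-1}:\sum_jp_j\le1\}$ and $q=1+1/\kappa$. For $\gamma\ge0$, define

$$\varphi^\gamma(V)=\max_{p\in\mathcal B}\ \sum_jp_j\big(\langle c_j,V\rangle-r_j\big)-\sum_j(r_j+\gamma)\,p_j^{\,q}, \tag{6}$$

and $\ell^\gamma(W)=\ell_0(W)+\varphi^\gamma(W-\bar W)$. This is a ball-conjugate in the sense of [PHM14], with a generating function that depends on the slacks.

We write $\nabla\ell^\gamma(W)=\nabla\ell_0+\sum_jp_jc_j$, where $p$ is a maximizer in (6). This is a subgradient, and it is the gradient when $\gamma>0$. The linearization error is

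$$b(\gamma;W,W')=\ell^\gamma(W')-\ell^\gamma(W)-\langle\nabla\ell^\gamma(W),W'-W\rangle\ \ge0.$$

**Two properties** The surrogate may lie far below $\ell$, even for $\gamma=0$. Stepping halfway back to the anchor removes the part of this bias that is due to the slacks.

**Theorem 4.1 (Approximation).** *The function $\ell^\gamma$ is convex and nonincreasing in $\gamma$. It satisfies $\ell^\gamma\le\ell$, with equality at $\bar W$, and*

$$\ell\Big(\frac{\bar W+W}2\Big)\le\frac{\ell(\bar W)+\ell^\gamma(W)+\gamma}2.$$

**Theorem 4.2 (Smoothing along a path).** *Let $(\delta,L)$ be admissible for $\|\cdot\|$, and let $\bar W\in K$. Consider a sequence of at most $T$ pairs $(W_t,W_t')$ of points of $K$, whose steps $S_t=W_t'-W_t$ satisfy $\|S_t\|_{\mathcal A}\le2D/T$. Starting from any $\gamma_{i,1}\ge0$, set*

$$b_{i,t}=b_i(\gamma_{i,t};W_t,W_t'),\qquad\gamma_{i,t+1}=\gamma_{i,t}+b_{i,t}. \tag{7}$$

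*Then, for an absolute constant $C_0$,*

$$\sum_t\frac1N\sum_ib_{i,t}\le C_0\Big(\delta+\frac{LD^2}{T^2}+\Lambda_TL\sum_t\|S_t\|^2\Big).$$

Both theorems are proved in Appendix A. Applying (2) and (3) at each step would give $T\delta$ in place of $\delta$. The proof avoids this by finding a single random perturbation of the anchor that detects the accumulated error of every example.

**Application to the motivating example** Let $s=W_{ab}-X$ be a residual, and suppose that its value $\bar s$ at the anchor is nonnegative. With $w=2\bar s+\gamma$, formula (6) gives

$$\ell^\gamma=\begin{cases}s&\text{if }s\ge0,\\ s+s^2/w&\text{if }-w<s<0,\\ -s-w&\text{if }s\le-w.\end{cases}$$

The case $\bar s<0$ is symmetric. The surrogate is a shifted Huber function, exact on the anchor's side of the kink.

## 5 Anchored Composite Conditional Gradient

**Smoothing the empirical risk** As in [HJN13], we work with pairs $x=(W,\rho)$ in

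$$\hat K=\{(W,\rho):\|W\|_{\mathcal A}\le\rho\le D\},$$

and put $g(x)=\lambda\rho+R(W)$. Then $g(W)\le g(x)$ and $\min_{\hat K}g=g^\star$. We denote a minimizer by $x^\star$. Losses and norms act on the $W$-component only. A linear function attains its minimum over $\hat K$ at $(0,0)$ or at some $(Da,D)$, so one LMO call minimizes it.

The algorithm runs in epochs of lengths $T_m=\lceil(9/8)^m\rceil$, $m\ge0$. Within an epoch the anchor is fixed, and we write

$$g_t(x)=\lambda\rho+\frac1N\sum_i\ell_i^{\gamma_{i,t}}(W),\qquad\Gamma_t=\frac1N\sum_i\gamma_{i,t},\qquad\bar b_t=\Gamma_{t+1}-\Gamma_t.$$

> **Algorithm 1** Anchored Composite Conditional Gradient
>
> **Inputs:** $\lambda$, $D$.
>
> Take $G\in\partial R(0)$, and let the first anchor $\bar x$ minimize $\langle G,W\rangle+\lambda\rho$ over $\hat K$.
>
> **For** $T=T_0,T_1,\dots$:
>
> 1. Set $\eta=1/T$, $x_1=\bar x$, and $\gamma_{i,1}=0$ for all $i$.
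> 2. For $t=1,\dots,T$:
>    - compute $z_t\in\operatorname{argmin}_{z\in\hat K}\langle\nabla g_t(x_t),z\rangle$;
>    - set $x_{t+1}=(1-\eta)x_t+\eta z_t$;
>    - update the $\gamma_i$ by (7) with the pair $(x_t,x_{t+1})$.
> 3. Replace $\bar x$ by $(\bar x+x_{T+1})/2$.

After the update, $x_{t+1}$ may be replaced by any point of $\hat K$ with no larger value of $g_{t+1}$. This allows the fully corrective step of [PHM14].

**Theorem 5.1.** *After $n\ge1$ iterations of Algorithm 1, the current anchor satisfies*

$$g(\bar W)-g^\star\le C\Big(\delta+\Lambda_n\frac{LD^2}n\Big)$$

*simultaneously for all pairs $(\delta,L)$ admissible for $\|\cdot\|_{\mathcal A}$.*

*Proof.* Consider one epoch. Let $\Delta$ and $\Delta^+$ be the values of $g(\bar x)-g^\star$ before and after it, and let $\Gamma=\Gamma_{T+1}$. Since $g_{t+1}\le g_t\le g$, convexity and the choice of $z_t$ give

$$\begin{aligned}g_{t+1}(x_{t+1})&\le g_t(x_t)+\eta\langle\nabla g_t(x_t),x^\star-x_t\rangle+\bar b_t\\&\le(1-\eta)g_t(x_t)+\eta g^\star+\bar b_t.\end{aligned}$$

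As $g_1(x_1)=g(\bar x)$, it follows that $g_{T+1}(x_{T+1})-g^\star\le\Delta/e+\Gamma$. Theorem 4.1, averaged over the examples, then yields

$$\Delta^+\le\tfrac12(\Delta+\Delta/e+2\Gamma)\le0.7\Delta+\Gamma.$$

Each step has norm at most $2D/T$, so Theorem 4.2 bounds $\Gamma$. With $\alpha=1$, we obtain

$$\Delta^+\le0.7\Delta+C\big(\delta+\Lambda_TLD^2/T^\alpha\big). \tag{8}$$

The first anchor has gap at most

$$R(\bar W)-R(0)-\langle G,\bar W\rangle\le R(\bar W)+R(-\bar W)-2R(0)\le LD^2+6\delta.$$

For $\alpha\le2$ we have $0.7(9/8)^\alpha<1$. Iterating (8), the gap after $m$ completed epochs is therefore at most $C(\delta+\Lambda_nLD^2(8/9)^{\alpha m})$. Until the next epoch ends, $n\le C(9/8)^m$. □

**Reducing the number of passes** Suppose now that $\|a\|_2\le1$ on $\mathcal A$, as holds for the nuclear and $\ell_1$ norms. The average amount of smoothing can then also set the step size of an accelerated method.

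> **Algorithm 2** Accelerated variant
>
> Use the first anchor and the epoch lengths of Algorithm 1. In each epoch:
>
> 1. Set $\eta=1/T$, $y_1=z_1=\bar x$, and $\gamma_{i,1}=0$ for all $i$.
> 2. For $t=1,\dots,T$:
>    - set $x_t=(1-\eta)y_t+\eta z_t$ and $G_t=\nabla g_t(x_t)$;
>    - by the Frank-Wolfe algorithm, find $z_{t+1}\in\hat K$ with duality gap at most $\Gamma_t$ for the function $z\mapsto\langle G_t,z\rangle+\frac{T\Gamma_t}{2D^2}\|z-z_t\|_2^2$;
>    - set $y_{t+1}=(1-\eta)y_t+\eta z_{t+1}$;
>    - update the $\gamma_i$ by (7) with the pair $(x_t,y_{t+1})$.
> 3. Replace $\bar x$ by $(\bar x+y_{T+1})/2$.

**Theorem 5.2.** *The first $n\ge1$ iterations of Algorithm 2 use $O(n)$ passes over the data and $O(n^2)$ LMO calls. The current anchor satisfies*

$$g(\bar W)-g^\star\le C\Big(\delta+\Lambda_n\frac{LD^2}{n^2}\Big)$$

*simultaneously for all pairs $(\delta,L)$ admissible for $\|\cdot\|_2$.*

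*Proof.* The inner problem does not involve the data and has curvature constant at most $4T\Gamma_t$. By Theorem C.1 it takes $O(T)$ LMO calls. If $\Gamma_t=0$, it is linear and takes one call. This gives the operation counts.

Put $\Delta_t=g_t(y_t)-g^\star$, $s_t=\|z_t-x^\star\|_2^2\le4D^2$, and $S_t=y_{t+1}-x_t=\eta(z_{t+1}-z_t)$. The linearization of $g_t$ at $x_t$ lies below $g_t$, hence below $g$. Evaluating it at $y_{t+1}$ gives

$$\Delta_{t+1}\le(1-\eta)\Delta_t+\eta\langle G_t,z_{t+1}-x^\star\rangle+\bar b_t.$$

The duality gap condition, tested at $x^\star$, gives

$$\eta\langle G_t,z_{t+1}-x^\star\rangle\le\eta\Gamma_t+\frac{\Gamma_t}{2D^2}\big(s_t-s_{t+1}-T^2\|S_t\|_2^2\big).$$

Combine these inequalities and sum with the weights $\omega_t=(1-\eta)^{T-t}\in[1/e,1]$. The sequence $\omega_t\Gamma_t$ is nondecreasing, so summation by parts gives $\sum_t\omega_t\Gamma_t(s_t-s_{t+1})\le4D^2\Gamma$. Thus

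$$\Delta_{T+1}\le\Delta/e+4\Gamma-\frac{T^2}{2eD^2}\sum_t\Gamma_t\|S_t\|_2^2.$$

By Theorem 4.1,

$$\Delta^+\le0.7\Delta+\frac52\Gamma-\frac{T^2}{4eD^2}\sum_t\Gamma_t\|S_t\|_2^2. \tag{9}$$

Let $\Gamma^*=10eC_0\Lambda_TLD^2/T^2$, and let $t^*$ be the last $t\le T$ with $\Gamma_t\le\Gamma^*$. It exists because $\Gamma_1=0$. Theorem 4.2, applied to the steps $t^*,\dots,T$, gives

$$\Gamma\le\Gamma^*+C_0\Big(\delta+\frac{5\Lambda_TLD^2}{T^2}+\Lambda_TL\sum_{t>t^*}\|S_t\|_2^2\Big).$$

For $t>t^*$ we have $\Gamma_t>\Gamma^*$, so the negative term in (9) cancels the contribution of the last sum. This proves (8) with $\alpha=2$, and we conclude as before. □

Up to the factor $\Lambda_n$, both bounds are those one would obtain from exact gradients of the best convex $\Phi$. For smooth objectives, these are the optimal worst-case rates of conditional gradient methods [Lan13] and of gradient methods [Nes04].

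**Learning the smoothing parameter** No validation over $\gamma$ is needed to control the test risk. Suppose that the examples are i.i.d., let $\mathcal R(W)=\mathbb E[\ell_1(W)-\ell_1(0)]$, and assume the usual uniform deviation bound

$$\mathbb E\sup_{\|W\|_{\mathcal A}\le r}|R(W)-R(0)-\mathcal R(W)|\le\sigma r\qquad\text{for all }r>0. \tag{10}$$

**Corollary 5.3.** *Let $(\delta,L)$ be admissible for the population risk $\mathcal R$, in the norm of Theorem 5.1 ($\alpha=1$) or Theorem 5.2 ($\alpha=2$). After $n$ iterations, the expected excess of $\lambda\|\bar W\|_{\mathcal A}+\mathcal R(\bar W)$ over its minimum on $K$ is at most*

$$C\big(\sqrt\kappa\,\sigma D+\delta+\Lambda_nLD^2/n^\alpha\big).$$

*Proof.* Let $\delta_N$ be the smallest constant for which (2) holds with $\Phi=R(0)+\mathcal R$. Applying (10) at the radii $2^j\sqrt\kappa D$, $j\ge0$, gives

$$\mathbb E\delta_N\le\sqrt\kappa\,\sigma D\Big(1+\sum_{j\ge1}2^j4^{1-j}\Big)=5\sqrt\kappa\,\sigma D.$$

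The pair $(\delta+\delta_N,L)$ is admissible for $R$, so the theorems apply to each sample. Passing from $R$ to $\mathcal R$ on $K$ costs at most $2\sigma D$ in expectation. □

## 6 Consequences and limits

### 6.1 Implementation details

When the weights $r_j+\gamma$ are positive, the maximizer in (6) is

$$p_j=\left(\frac{(\langle c_j,V\rangle-r_j-\nu)_+}{q(r_j+\gamma)}\right)^{\kappa},$$

where $\nu\ge0$ is the smallest value for which $\sum_jp_j\le1$. This is a scalar search, and a closed formula when $k=2$. Apart from LMO calls, an iteration evaluates the surrogates at two points. The additional memory consists of the slacks and one number $\gamma_i$ per example.

### 6.2 Competing approaches

**Black-box methods** Suppose that a convex function $R$ has subgradients $G_W$ satisfying the inexact smoothness inequality of [DGN14]:

$$R(W')\le R(W)+\langle G_W,W'-W\rangle+\tfrac L2\|W'-W\|_2^2+\delta\qquad\text{for all }W,W'. \tag{11}$$

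Then $(\delta,L)$ is admissible. Indeed, let $\Phi(W')$ be the infimum of the right-hand side over $W$. We have $R\le\Phi\le R+\delta$. Moreover $\Phi-\frac L2\|\cdot\|_2^2$ is concave, which gives (3). So Theorem 5.2 removes the term $n\delta$ from the accelerated bound of [DGN14] for problem (1).

If $R$ is $M$-Lipschitz, (11) holds with $\delta=2M^2/L$ for every $L>0$. Optimizing over $L$ gives the following special case.

**Corollary 6.1.** *If the average $R$ is $M$-Lipschitz for $\|\cdot\|_2$, then Algorithm 2 has error at most $CMD\sqrt{\Lambda_n}/n$, whatever the Lipschitz constants of the individual losses.*

Black-box subgradient methods cannot improve on the order $MD/\sqrt n$, already for a maximum of $O(n)$ affine functions [NY83]. Hence none of them satisfies Theorem 5.2. Under the same global assumption, randomized smoothing needs $O(d^{1/4}MD/\epsilon)$ rounds of averaging in dimension $d$ [DBW12, SBB+18].

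**Other per-example methods** We now show that the number of pieces must enter the bound. Take the Euclidean unit ball, $\lambda=0$, and examples $u_i=(u_{i1},\dots,u_{ik})$ with losses $\max_j\langle u_{ij},W\rangle$.

In one *pass*, a method chooses a map $p$ from examples to the probability simplex of $\mathbb R^k$. It also chooses a function $\psi$ with $|\psi(u)|\le4\max_j|\langle u_j,w\rangle|$ for some unit vector $w$. It receives

$$\frac1N\sum_i\sum_jp_j(u_i)u_{ij}\qquad\text{and}\qquad\frac1N\sum_i\psi(u_i),$$

each up to an error $\tau$. The maps may depend on earlier answers in any measurable way. The model contains the gradients of all per-example ball-conjugates, Moreau envelopes and convolutions, however they are adapted. It excludes methods that read individual examples.

**Theorem 6.2.** *Let $n\ge1$, $k\ge2$, $0<\tau\le1/n$ and $Q=\lceil100/\tau\rceil$. For every deterministic method making $n$ passes, there are a dimension, a dataset with $4$-Lipschitz risk, and valid answers for which the output has error at least*

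$$\frac19\min\Big\{\frac1{\sqrt n},\ \frac1n\sqrt{\frac{\log k}{\log Q}}\Big\}.$$

The proof is in Appendix B.

Algorithm 2 fits this model, since $\gamma_{i,t}$ is a function of example $i$ and of the past iterates. With inexact answers, replace $\Gamma_t$ by the running sum of the positive parts of the answers for $\bar b_t$. This sum is nondecreasing and within $T\tau$ of $\Gamma_t$, and the gradient error adds at most $2\eta\tau$ per step. So (8) acquires only a term $O(T\tau)$.

The subgradient method also fits the model. For $\tau=n^{-2}$, the optimal error is therefore

$$\min\{1/\sqrt n,\ \sqrt{\log k}/n\}$$

up to a factor $O(\sqrt{\log 2n})$ in either direction. In particular, no method in this model can replace $\Lambda_n$ in Theorem 5.2 by a quantity of smaller order than $\min\{n,\log k/\log 2n\}$.

### 6.3 Collaborative filtering

Consider (4) with i.i.d. examples, uniform positions, $d\ge2$ and $N\ge d\log d$. Let $E_{ab}$ be the matrix units and $\varepsilon_i$ be independent random signs. By Theorems C.2 and C.3, (10) holds with

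$$\sigma=4\,\mathbb E\Big\|\frac1N\sum_i\varepsilon_iE_{a_ib_i}\Big\|_{\rm op}\le C\sqrt{\frac{\log d}{Nd}}.$$

The statistical term is thus of order $\epsilon_N=\mu\sqrt{d\log d/N}$. If the ratings have conditional densities at most $\beta$, then $(0,2\beta/d^2)$ is admissible for $\mathcal R$ in the Frobenius norm. Corollary 5.3 gives the following sufficient costs for excess test objective $O(\epsilon_N)$. Here $\tilde O$ hides logarithms of its argument only.

| Method | LMO calls | Passes |
|---|---|---|
| Fixed Huber smoothing, analysed as in [PHM14] | $O(d/\log d)$ | at least one per LMO call |
| Algorithm 1 | $\tilde O(\beta\mu^2/\epsilon_N)$ | $\tilde O(\beta\mu^2/\epsilon_N)$ |
| Algorithm 2 | $\tilde O(\beta\mu^2/\epsilon_N)$ | $\tilde O\big(\sqrt{\beta\mu^2/\epsilon_N}\big)$ |

The first row is $D^2/(N\epsilon_N^2)$, computed with the favourable constant $L=1/(N\gamma)$. Each LMO call adds at most one to the rank, so this guarantee allows nearly full rank. The other two do not grow with $d$ at a fixed statistical accuracy. The table and Proposition 3.1 compare guarantees; they do not assert that fixed smoothing is slow on every sample.

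Without any density assumption, $\mathcal R$ is still $(1/d)$-Lipschitz. By (11) and Corollary 5.3, Algorithm 1 then has excess test objective $O(\epsilon_N+\mu\sqrt{\log(2n)/n})$.

## 7 Conclusion

For averages of piecewise-linear losses, the mere existence of a smooth approximation is enough to obtain its convergence rate, up to a factor $\log k\log n$. One rule, applied separately to each example, competes with all such approximations at once. The dependence on $k$ is necessary for the accelerated rate in the model of Section 6.2. We do not know whether the factor $\log n$ can be removed, and we have not tested the algorithms numerically.

## References

[AFSU07] Y. Amit, M. Fink, N. Srebro, and S. Ullman. Uncovering shared structures in multiclass classification. In *ICML*, 2007.

[AH16] Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. In *NIPS*, 2016.

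[AS15] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.

[BDHN17] S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh. Online auctions and multi-scale online learning. In *EC*, 2017.

[DBW12] J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 22(2), 2012.

[DG24] J. Diakonikolas and C. Guzmán. Optimization on a finer scale: bounded local subgradient variation perspective. arXiv:2403.16317, 2024.

[DGN14] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 2014.

[FG16] R. Freund and P. Grigas. New analysis and results for the Frank-Wolfe method. *Math. Program.*, 155, 2016.

[FGH21] M. Fernandes, E. Guerre, and E. Horta. Smoothing quantile regressions. *J. Bus. Econ. Stat.*, 39(1), 2021.

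[FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 64(2), 2017.

[FRS17] D. Foster, A. Rakhlin, and K. Sridharan. ZigZag: a new approach to adaptive online learning. In *COLT*, 2017.

[HJN13] Z. Harchaoui, A. Juditsky, and A. Nemirovski. Conditional gradient algorithms for norm-regularized smooth convex optimization. arXiv:1302.2325, 2013.

[Jag13] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In *ICML*, 2013.

[Lan13] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[LZ16] G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 26(2), 2016.

[Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.

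[Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103, 2005.

[Nes15] Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 152, 2015.

[NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[PHM14] F. Pierucci, Z. Harchaoui, and J. Malick. A smoothing approach for composite conditional gradient with nonsmooth loss. Inria Research Report 8662, 2014.

[PRKH18] K. Pillutla, V. Roulet, S. Kakade, and Z. Harchaoui. A smoother way to train structured prediction models. In *NeurIPS*, 2018.

[REGK14] S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 15, 2014.

[RKW+24] A. Rodomanov, A. Kavis, Y. Wu, K. Antonakopoulos, and V. Cevher. Universal gradient methods for stochastic convex optimization. In *ICML*, 2024.

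[SBB+18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. In *NeurIPS*, 2018.

[SG25] T. Samakhoana and B. Grimmer. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681, 2025.

[TAFC18] Q. Tran-Dinh, A. Alacaoglu, O. Fercoq, and V. Cevher. An adaptive primal-dual framework for nonsmooth convex minimization. arXiv:1808.04648, 2018.

[Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

[XD26] B. Xin and Q. Deng. Optimal first-order methods for a class of structured Hölder-smooth problems. arXiv:2610.21595, 2026.

[YFLC18] A. Yurtsever, O. Fercoq, F. Locatello, and V. Cevher. A conditional gradient framework for composite convex minimization with applications to semidefinite programming. In *ICML*, 2018.

# Appendix

## A Properties of the anchored ball-conjugate

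*Proof (of Theorem 4.1).* Convexity and monotonicity are clear from (6). We have $0\le\varphi^\gamma\le\varphi$ and $\varphi(0)=0$. On $\mathcal B$,

$$\sum_j(r_j+\gamma)p_j^q\le\sum_jr_jp_j+\gamma.$$

Hence $\varphi^\gamma(V)\ge2\varphi(V/2)-\gamma$. Adding the affine part gives the claim. □

The first lemma shows that a linearization error is always witnessed by a single piece.

**Lemma A.1.** *Let $V=W-\bar W$, $V'=W'-\bar W$ and $S=W'-W$. If $b=b(\gamma;W,W')>0$, there is an index $j$ with*

$$r_j\le\varphi(2V)+\varphi(2V')\qquad\text{and}\qquad9\kappa\langle c_j,S\rangle^2\ge b\,(r_j+\gamma+b).$$

*Proof.* Let $p$ be the maximizer at $V$ used in $\nabla\ell^\gamma(W)$, and let $p'$ be a maximizer at $V'$. Let $I$ be the union of their supports. If $p_j>0$, then $\langle c_j,V\rangle\ge r_j$, since otherwise setting $p_j=0$ would increase the objective. Therefore $\varphi(2V)\ge r_j$. The same holds for $p'$, so every $j\in I$ satisfies the first inequality.

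Let $\Psi$ be the objective of (6) at $V$. Then

$$b=\sum_{j\in I}(p_j'-p_j)\langle c_j,S\rangle+\Psi(p')-\Psi(p).$$

Put $w_j=r_j+\gamma$, $Z=\sum_{j\in I}\sqrt{w_j}\,|p_j'-p_j|$ and $p(s)=(1-s)p+sp'$. Since $q\in(1,2]$, we have $\sum_{j\in I}p_j(s)^{2-q}\le k^{q-1}=2$ for $0<s<1$. Optimality of $p$, Taylor's formula and the Cauchy-Schwarz inequality give

$$\Psi(p)-\Psi(p')\ge q(q-1)\int_0^1(1-s)\sum_{j\in I}w_j\,p_j(s)^{q-2}(p_j'-p_j)^2\,ds\ge\frac{Z^2}{4\kappa}.$$

Suppose that the second inequality fails for all $j\in I$. Then $|\langle c_j,S\rangle|\le\sqrt b\,(\sqrt{w_j}+\sqrt b)/(3\sqrt\kappa)$ on $I$. Using $\|p'-p\|_1\le2$ and $\kappa\ge1$, we get

$$b\le\frac{\sqrt b\,Z}{3\sqrt\kappa}-\frac{Z^2}{4\kappa}+\frac{2b}{3\sqrt\kappa}\le\frac b9+\frac{2b}3<b,$$

a contradiction. □

Fix the path of Theorem 4.2, and put $V_t=W_t-\bar W$ and $V_t'=W_t'-\bar W$. Let $U_t$ be uniform on $[0,1]$ and $\varepsilon_t$ be uniform signs, all independent. Define

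$$\pi_0=\frac1{4T^3},\qquad\xi_t=\frac{6\sqrt\kappa\,\varepsilon_t}{\sqrt{\max\{U_t,\pi_0\}}},\qquad\Xi=\sum_t\xi_tS_t.$$

These variables are used only in the analysis. They are the same for all the examples.

**Lemma A.2.** *For each example, with the index $i$ omitted,*

$$\sum_tb_t\le8\,\mathbb E\varphi(\Xi)+4\pi_0\sum_t\big(\varphi(2V_t)+\varphi(2V_t')\big).$$

*Proof.* Let $B_t=b_1+\dots+b_t$, so that $B_t\le\gamma_t+b_t$. Let $B$ be the total, which we may assume positive. For each $t$ with $b_t>0$, take the index $j=j(t)$ of Lemma A.1 and set

$$v_t=r_j+B_t,\qquad\pi_t=b_t/v_t\in(0,1].$$

The lemma gives $|\langle c_j,S_t\rangle|\ge v_t\sqrt{\pi_t}/(3\sqrt\kappa)$.

Let $J$ be the set of these times with $\pi_t\ge\pi_0$. Call $t\in J$ *selected* if $U_t\le\pi_t$. For a selected time, $|\xi_t\langle c_j,S_t\rangle|\ge2v_t$. One of the two nonnegative numbers $\varphi(\pm\xi_tS_t)$ is then at least $2v_t-r_j\ge v_t$. Jensen's inequality over the other signs shows that

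$$\mathbb E[\varphi(\Xi)\mid U]\ge v_t/2\qquad\text{whenever }t\text{ is selected}. \tag{12}$$

For $s\in J$ we have $1-\pi_s\ge1-b_s/B_s=B_{s-1}/B_s$. The probability that $t\in J$ is the last selected time is therefore

$$\pi_t\prod_{s\in J,\ s>t}(1-\pi_s)\ge\pi_t\prod_{s>t}\frac{B_{s-1}}{B_s}=\pi_t\frac{B_t}B.$$

These events are disjoint. Using (12) and $\sum_tb_tB_t\ge B^2/2$, we obtain

$$2\,\mathbb E\varphi(\Xi)\ge\sum_{t\in J}\frac{b_tB_t}B\ge\frac B2-\sum_{t\notin J}b_t.$$

For $t\notin J$, the first part of Lemma A.1 gives $b_t\le\pi_0(\varphi(2V_t)+\varphi(2V_t')+B)$. Since $\pi_0T\le1/4$, rearranging proves the lemma. □

*Proof (of Theorem 4.2).* By (5), the average of the functions $\varphi_i$ is

$$\bar\varphi(V)=R(\bar W+V)-R(\bar W)-\langle\bar G,V\rangle$$

for some $\bar G\in\partial R(\bar W)$. We average Lemma A.2 over the examples and bound its two terms.

Direct integration gives

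$$\mathbb E|\xi_t|\le12\sqrt\kappa,\qquad\mathbb E\xi_t^2=36\kappa\big(1+\ln(1/\pi_0)\big)\le108\Lambda_T.$$

As $\Lambda_T\le\kappa T$, independence yields

$$\mathbb E\|\Xi\|_{\mathcal A}^2\le\frac{4D^2}{T^2}\,\mathbb E\Big(\sum_t|\xi_t|\Big)^2\le1008\,\kappa D^2.$$

Applying (3) to one sign at a time gives

$$\mathbb E\Phi(\bar W+\Xi)-\Phi(\bar W)\le\frac L2\sum_t\mathbb E\xi_t^2\,\|S_t\|^2.$$

Since $\mathbb E\Xi=0$, these bounds and (2) show that

$$\mathbb E\bar\varphi(\Xi)\le C\delta+54\Lambda_TL\sum_t\|S_t\|^2.$$

For the second term, let $\|V\|_{\mathcal A}\le2D$. Since $\bar\varphi\ge0$, (2) and (3) give

$$\bar\varphi(2V)\le R(\bar W+2V)+R(\bar W-2V)-2R(\bar W)\le16LD^2+56\delta.$$

The second term is thus at most $(32LD^2+112\delta)/T^2$. □

## B Proof of the lower bound

The construction combines a chain function, as in [AS15, SBB+18], with a pairwise correlation argument from the theory of statistical queries [FGR+17]. Each link of the chain contains about $\log k/\log Q$ directions, which can be discovered only one at a time.

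*Proof (of Theorem 6.2).* **The instance.** Set

$$m=\min\big\{n,\max\{1,\lfloor\log k/\log Q\rfloor\}\big\},\qquad h=\lceil(n+1)/m\rceil,$$

so that $n<mh\le2n$. Let $v_0,\dots,v_{mh}$ be a uniformly random orthonormal family in $\mathbb R^d$, and define

$$F(W)=\frac1{\sqrt h}\Big(\sum_{l=0}^{h-1}\max_{1\le r\le m}|\langle v_{lm+r}-v_{lm},W\rangle|-\langle v_0,W\rangle\Big).$$

This function is $3$-Lipschitz. Taking $r=m$ in every term gives $F(W)\ge-|\langle v_{mh},W\rangle|$. At the unit vector proportional to $\sum_jv_j$, it equals $-\epsilon_0$, where

$$\epsilon_0=\big(h(mh+1)\big)^{-1/2}\ge\sqrt m/(3n).$$

To draw an example, first draw independent *labels*: a uniform block $l\in\{0,\dots,h-1\}$, a uniform sign $\varepsilon$, and $r_1,\dots,r_k\in\{1,\dots,m\}$ with $\mathbb P(r_j=r)\propto Q^{-r}$. Then set

$$u_j=\bar u_j+s\zeta_j,\qquad\bar u_j=(-1)^j\varepsilon\sqrt h\,(v_{lm+r_j}-v_{lm})-v_0/\sqrt h.$$

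Here the $\zeta_j$ are independent standard Gaussian vectors and $s=1/(Q\sqrt{2\ln k})$. Let $\mathbb E_v$ denote expectation over one example. For $\|W\|_2\le1$,

$$s\,\mathbb E\max_j\langle\zeta_j,W\rangle\le1/Q. \tag{13}$$

All $2m$ combinations of a sign and a value of $r$ occur among the $k$ pieces, except with probability at most $2ne^{-Q/6}$. For $m=1$ they always occur. For $m\ge2$, we have $k\ge Q^m$, each sign is carried by at least $k/3$ pieces, and each $r$ has probability at least $Q^{1-m}/2$.

Missing combinations change $\max_j\langle\bar u_j,W\rangle$ by at most $4\sqrt n$ on the unit ball. With (13) and $Q\ge100n$, the expected loss is therefore within $1/(50n)$ of $F$ on that ball.

**The answers.** Let $\Pi_t$ be the orthogonal projection onto the span of $v_0,\dots,v_t$. Let $\mathbb E_t$ denote expectation when the labels are drawn as above but $u_j=\Pi_{t-1}\bar u_j+s\zeta_j$. We answer the $t$-th query $(p,\psi)$ by

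$$A_t=\mathbb E_t\sum_jp_j(u)\Pi_t\bar u_j\qquad\text{and}\qquad\mathbb E_t\psi(u).$$

By induction, the $t$-th query depends only on $v_0,\dots,v_{t-1}$, and its answer only on $v_0,\dots,v_t$. The output $\hat W$ depends only on $v_0,\dots,v_n$. Hence $\mathbb E\langle v_{mh},\hat W\rangle^2\le1/(d-n-1)$.

We check in three steps that these answers are valid.

*Step 1: removing the projection.* We claim that

$$\Big\|\mathbb E_t\sum_jp_j(u)(I-\Pi_t)\bar u_j\Big\|_2\le1/Q.$$

Condition on the block $l$.

- If $lm+m\le t$, every term vanishes.
- If $lm\ge t$, then $u$ is independent of the other labels, and averaging over $\varepsilon$ gives zero.
- At most one block remains, and it has probability $1/h$. In it, $(I-\Pi_t)\bar u_j$ has norm $\sqrt h$ if $lm+r_j>t$, and is zero otherwise. The example depends on $r_j$ only through $\min\{lm+r_j,t\}$. So, given $u$, the event $lm+r_j>t$ has probability at most $1/Q$.

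The claim follows because $\sum_jp_j=1$.

*Step 2: changing the distribution.* Fix the labels and $v_0,\dots,v_{t-1}$. The true law of $u$ is the Gaussian law used in $\mathbb E_t$, shifted by $\theta=((I-\Pi_{t-1})\bar u_j)_{j\le k}$. Let $\mathcal L_\theta$ be the likelihood ratio. In the $L^2$ space of the unshifted law,

$$\langle\mathcal L_\theta-1,\mathcal L_{\theta'}-1\rangle=e^{\langle\theta,\theta'\rangle/s^2}-1.$$

The operator norm of $\mathbb E_\theta[(\mathcal L_\theta-1)\otimes(\mathcal L_\theta-1)]$ is at most its Hilbert-Schmidt norm. Thus every $f$ in this space satisfies

$$\mathbb E_\theta\langle f,\mathcal L_\theta-1\rangle^2\le\|f\|_{L^2}^2\Big(\mathbb E\big(e^{\langle\theta,\theta'\rangle/s^2}-1\big)^2\Big)^{1/2},$$

where $\theta'$ is an independent copy of $\theta$. The inner product on the left is the change in the mean of $f$ caused by the shift.

As $d\to\infty$, the variable $\langle\theta,\theta'\rangle$ stays bounded and tends to zero in probability, so the last factor tends to zero. The $L^2$ norms of $p_j$ and $\psi$, the norms of the $\bar u_j$, and the number of label configurations are all bounded independently of $d$. Consequently

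$$(\mathbb E_v-\mathbb E_t)\sum_jp_j(u)\bar u_j\to0\qquad\text{and}\qquad(\mathbb E_v-\mathbb E_t)\psi(u)\to0$$

in probability, uniformly over the queries.

*Step 3: restoring the noise and sampling.* Testing against unit vectors in (13) gives $\|s\,\mathbb E_v\sum_jp_j(u)\zeta_j\|_2\le1/Q$. For large $d$, with probability at least $0.9$, all the answers are therefore within $3/Q$ of the true expectations, and $|\langle v_{mh},\hat W\rangle|\le\epsilon_0/10$.

Fix such a $d$ and draw $N$ independent examples. The queries do not depend on this sample, and their second moments are uniformly bounded. For large $N$, Chebyshev's inequality and the uniform law of large numbers give, with probability at least $0.9$, two further properties:

- every queried average is within $1/Q$ of its expectation;
- $|R-F|\le3/(100n)\le\epsilon_0/10$ on the unit ball.

Choose an outcome with all these properties. The answers are valid because $4/Q\le\tau$. The risk is sublinear and at most $4$ on the unit ball, hence $4$-Lipschitz. Finally,

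$$R(\hat W)-\min_{\|W\|_2\le1}R(W)\ge0.7\,\epsilon_0\ge\frac{\sqrt m}{6n}.$$

Since $m\ge\frac12\min\{n,\log k/\log Q\}$, the theorem follows. □

## C Cited theorems

**Theorem C.1** ([Jag13], Theorem 2). *Let $f$ be convex and differentiable on a compact convex set, with curvature constant $C_f$. Among the first $m\ge2$ Frank-Wolfe iterates, one has duality gap $\max_{z'}\langle\nabla f(z),z-z'\rangle$ at most $27C_f/(4(m+2))$. For a quadratic with Hessian $H$, the constant $C_f$ is the maximum of $\langle z-z',H(z-z')\rangle$ over the set.*

**Theorem C.2** (Symmetrization and contraction; [LT91], Lemma 6.3 and Theorem 4.12). *Let $(A_i,\phi_i)$ be i.i.d., where the $A_i$ are bounded vectors and the $\phi_i$ are $1$-Lipschitz functions with $\phi_i(0)=0$. For every bounded set $\mathcal W$ and independent uniform signs $\varepsilon_i$,*

$$\mathbb E\sup_{W\in\mathcal W}\Big|\sum_i\big(\phi_i(\langle A_i,W\rangle)-\mathbb E\phi_i(\langle A_i,W\rangle)\big)\Big|\le4\,\mathbb E\sup_{W\in\mathcal W}\Big|\sum_i\varepsilon_i\langle A_i,W\rangle\Big|.$$

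**Theorem C.3** (Matrix Bernstein inequality; [Tro15], Theorem 6.1.1). *Let $Z_i$ be independent centred $d\times d$ matrices with $\|Z_i\|_{\rm op}\le1$. Let $v$ be the larger of the operator norms of $\sum_i\mathbb EZ_iZ_i^\top$ and $\sum_i\mathbb EZ_i^\top Z_i$. Then*

$$\mathbb E\Big\|\sum_iZ_i\Big\|_{\rm op}\le\sqrt{2v\ln(2d)}+\tfrac13\ln(2d).$$

In Section 6.3 this is applied with $v=N/d$.
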